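# A Short Proof of the Regret Bound for Mixed Policy Scopes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with a mixed policy scope chooses both which variables to control and which to observe. Zhang and Bareinboim bounded the regret of CAUSAL-UCB\*, their optimistic algorithm for this problem. We give a short proof of their theorem, based on the fact that a likelihood ratio has mean at most one. As in their proof, domains are finite, rewards lie in $[0,1]$, and factors follow a topological ordering of the intervened diagram. The only outside results used are the inequalities of Pinsker and Azuma–Hoeffding, once each. The bound holds at all horizons simultaneously, has constant 9 in place of 19, and counts a factor shared by several scopes only once. The same lemmas give the Bayesian bound for exact posterior sampling.

## 1 Introduction

A physician who combines treatments must decide which ones to administer and which measurements each should depend on. Each such decision is a *policy scope*, and a set $\mathbb S$ of them is a *mixed policy scope* [2]. Given a causal diagram $\mathcal G$, the main theorem of Zhang and Bareinboim [1, Thm. 1] states that, with probability at least $1-\delta$, the regret of CAUSAL-UCB\* satisfies

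$$
R(T,M)\le 19\,\Delta(\mathcal G,\mathbb S)\sqrt{|\mathbb S|\,T\ln\big(|\mathbf V(\mathbb C)|T/\delta\big)}\qquad\text{for all }T>1. \tag{1}
$$

The notation is defined in Sec. 1.1.

Their analysis imports an $\ell_1$ deviation bound and telescopes through hybrids of the true and optimistic models. It then splits the episodes by scope, bounds the errors within each scope, and recombines the scopes. A further step is needed to pass from the probabilities of visiting parent configurations to the actual visits (Sec. 4).

We keep the principle of optimism and replace these steps. One likelihood ratio shows that the true model lies in the confidence set. A second shows, in one line, that the optimal value is at most the conditional mean of $Y_t+B_t$. Here $Y_t$ is the reward and $B_t$ is the sum of the confidence radii that the episode actually meets. Cauchy–Schwarz bounds $\sum_t B_t$ on every trajectory, for all scopes together. One application of Azuma–Hoeffding to $Y_t+B_t$ finishes the proof.

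### 1.1 Preliminaries

**Causal models.** A structural causal model (SCM) $M$ sets each observed variable by an equation $V=g_V(\mathit{PA}_V,\mathbf U_V)$, where the exogenous variables are mutually independent. All SCMs below are compatible with $\mathcal G$: the variables $\mathit{PA}_V$ are the parents of $V$ in $\mathcal G$, and two equations share an exogenous variable only if their nodes are joined by a bidirected edge. Observed domains $\Omega_V$ are finite, and the reward $Y$ lies in $[0,1]$.

A *c-component* is a connected component under bidirected edges. We write $\mathit{Pa}(\mathbf D)$ for the set $\mathbf D$ together with its parents. For an assignment of the observed variables, define the events and *c-factors*

$$
E_V=\{g_V(\mathit{pa}_V,\mathbf U_V)=v\},\qquad Q[\mathbf D]=P\Big(\bigcap_{V\in\mathbf D}E_V\Big).
$$

Thus $Q[\mathbf D]$ depends only on the values of $\mathit{Pa}(\mathbf D)$.

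**Policies.** A scope $\mathcal S$ lists actions $X\ne Y$ and a context $\mathbf S_X$ for each. The intervened diagram $\mathcal G_{\mathcal S}$ replaces all directed and bidirected edges into $X$ by arrows from $\mathbf S_X$, and must be acyclic. A policy $\pi$ of that scope draws each action from a rule $\pi(x\mid\mathbf s_X)$. Put $\mu_M(\pi)=\mathbb E_M[Y\mid do(\pi)]$, and let $\mu_M^*$ be its maximum over policies with scopes in $\mathbb S$.

In episode $t$ the learner uses the history $\mathcal H_t$ to choose $\pi_t$, of scope $\mathcal S_t$, and observes a fresh sample from $M$ under $do(\pi_t)$. Its regret is $R(T,M)=\sum_{t\le T}(\mu^*_M-Y_t)$. We write $\mathbb E_t$ for expectation in $M$ given $\mathcal H_t$ and $\pi_t$.

**Tables and rows.** For each scope, fix a topological ordering $\prec$ of $\mathcal G_{\mathcal S}$ (see Sec. 3). Fix also a set $\mathbf A_{\mathcal S}\ni Y$ that is closed under taking parents in $\mathcal G_{\mathcal S}$, such as $Y$ with its ancestors. Let $\mathbb C_{\mathcal S}$ consist of the c-components of the subgraph induced by the non-action variables of $\mathbf A_{\mathcal S}$, each ordered by $\prec$. Let $\mathbb C=\bigcup_{\mathcal S}\mathbb C_{\mathcal S}$ be the collection of these ordered sets, and let $N=|\mathbf V(\mathbb C)|$ be the number of variables occurring in them.

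A *table* is a pair $j=(\mathbf C,V)$ with $V\in\mathbf C\in\mathbb C$. Let $J_{\mathcal S}$ be the set of tables with $\mathbf C\in\mathbb C_{\mathcal S}$. Let $\mathbf C_V$ be the c-component of $V$ in the subgraph induced by $\{V'\in\mathbf C:V'\preceq V\}$, and set

$$
\mathit{PA}^+_j=\mathit{Pa}(\mathbf C_V)\setminus\{V\},\qquad
q_j(v\mid \mathit{pa}^+_j)=\frac{Q[\mathbf C_V]}{Q[\mathbf C_V\setminus\{V\}]}.
$$

Since $V$ is not a parent of any member of $\mathbf C_V$, this ratio is a distribution in $v$. If the denominator is zero, any distribution may be used.

A *row* is a pair $r=(j,z)$, where $z$ is a value of $\mathit{PA}^+_j$. Write $q_r=q_j(\cdot\mid z)$. Episode $t$ *visits* $r$ if $j\in J_{\mathcal S_t}$ and $\mathit{PA}^+_j$ takes the value $z$. An episode therefore visits one row of each table in $J_{\mathcal S_t}$, and at most $N$ rows in all. Define

$$
d_j=|\Omega_V|,\quad m_j=|\Omega_{\mathit{PA}^+_j}|,\quad w_j=\sqrt{d_jm_j},\quad
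\Delta=\max_{\mathcal S\in\mathbb S}\sum_{j\in J_{\mathcal S}}w_j,\quad W=\sum_j w_j .
$$

A row inherits $d_r,m_r,w_r$ from its table. The quantity $\Delta$ is the $\Delta(\mathcal G,\mathbb S)$ of Eq. (1), and

$$
1\le|J_{\mathcal S}|\le\Delta\le W\le|\mathbb S|\,\Delta. \tag{2}
$$

**The algorithm.** Let $n_t(r)$ count the visits to $r$ before episode $t$. Let $\hat q_{t,r}$ be the empirical distribution of $V$ over those visits, or zero if there are none. The confidence radius of [1, Eq. (20)] is

$$
\varepsilon_t(r)=\sqrt{\frac{6\,d_r\,\ell_t(r)}{\max\{n_t(r),1\}}},\qquad \ell_t(r)=\ln\frac{2m_rNt}{\delta}.
$$

The confidence set $\mathcal M_t$ consists of the SCMs $M'$ whose rows all satisfy $\|q'_r-\hat q_{t,r}\|_1\le\varepsilon_t(r)$. CAUSAL-UCB\* plays a policy maximizing $\sup_{M'\in\mathcal M_t}\mu_{M'}(\pi)$. Its behavior when $\mathcal M_t$ is empty does not affect our bounds.

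**Two standard inequalities.** Pinsker's inequality [3] states that $\mathrm{KL}(p\|q)\ge\frac12\|p-q\|_1^2$ for distributions $p,q$ on a finite set. The Azuma–Hoeffding inequality [4] states that if each $\xi_t\in[0,b]$ is determined by $\mathcal H_{t+1}$, then for $a>0$,

$$
P\Big(\sum_{t\le T}(\mathbb E_t\xi_t-\xi_t)>a\Big)\le\exp\Big(-\frac{2a^2}{Tb^2}\Big). \tag{3}
$$

## 2 Proofs

### 2.1 Regret of CAUSAL-UCB\*

The first lemma is the c-component factorization of Tian and Pearl [5], which we prove directly. It is the only step that uses the causal structure.

**Lemma 1.** *In any SCM, under any policy $\pi$ of scope $\mathcal S$, the law of $\mathbf A_{\mathcal S}$ is*

$$
\prod_X\pi(x\mid\mathbf s_X)\prod_{j\in J_{\mathcal S}}q_j(v\mid\mathit{pa}^+_j).
$$

*For each $j=(\mathbf C,V)\in J_{\mathcal S}$, the conditional law of $V$ given $\mathit{PA}^+_j$ is $q_j$.*

*Proof.* Generate each action from its context and its own independent noise, and define $E_X$ using this new equation. The predecessors of $V$ in $\mathbf A_{\mathcal S}$ take prescribed values exactly when all their events $E_{V'}$ occur. The equations of $\mathbf C_V$ share no exogenous variable with those of the predecessors outside $\mathbf C_V$. The events of the latter therefore cancel by independence, leaving

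$$
P(v\mid\text{predecessors},do(\pi))=\frac{Q[\mathbf C_V]}{Q[\mathbf C_V\setminus\{V\}]}=q_j(v\mid\mathit{pa}^+_j).
$$

The chain rule gives the first claim. Averaging over the predecessors outside $\mathit{PA}^+_j$ gives the second. ∎

The first likelihood ratio compares a possible empirical distribution with the true row.

**Lemma 2.** *For any learner and any $t\ge1$, $P(M\notin\mathcal M_t)\le\delta/(64t^3)$.*

*Proof.* Fix a row $r$, and abbreviate $d=d_r$ and $\ell=\ell_t(r)$. Its constraint can fail only if $n_t(r)\ge1$ and $d\ge2$. The vector counting the outcomes at $r$ before episode $t$ has at most $t^d$ possible values. Fix a value $k$ that violates the constraint. It has total $n\ge1$, and its frequencies $p=k/n$ satisfy $n\|p-q_r\|_1^2>6d\ell$. With $V_s$ the outcome in episode $s$, put

$$
\Lambda=\prod_{s<t:\ s\text{ visits }r}\frac{p(V_s)}{q_r(V_s)} .
$$

By Lem. 1, each episode multiplies this product by a factor of conditional mean at most one, so $\mathbb E\Lambda\le1$. Since $\Lambda=1$ when $r$ is unvisited,

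$$
\mathbb E\big[\Lambda\,\mathbf 1\{n_t(r)\ge1\}\big]\le P(n_t(r)\ge1)\le\mathbb E\,n_t(r).
$$

When the count vector equals $k$, Pinsker's inequality gives $\Lambda=e^{n\,\mathrm{KL}(p\|q_r)}\ge e^{3d\ell}$. That event thus has probability at most $e^{-3d\ell}\,\mathbb E\,n_t(r)$. Summing over $k$, the constraint at $r$ fails with probability at most

$$
(te^{-3\ell})^d\,\mathbb E\,n_t(r)\le\Big(\frac{\delta}{8Nt^2}\Big)^2\mathbb E\,n_t(r).
$$

Now sum over rows, using $\sum_r n_t(r)\le Nt$. ∎

The second likelihood ratio compares two models in the confidence set. Define

$$
B_t=\sum_{r\text{ visited in episode }t}\min\{1,\varepsilon_t(r)\}\ \in[0,\Delta].
$$

**Lemma 3.** *If $M,M'\in\mathcal M_t$, then $\mu_{M'}(\pi_t)\le\mathbb E_t[Y_t+B_t]$.*

*Proof.* For $j\in J_{\mathcal S_t}$, let $\lambda_j$ be the ratio $q'_j/q_j$ evaluated at the sample of episode $t$. The policy factors in Lem. 1 cancel, so $\prod_j\lambda_j$ is the likelihood ratio of $M'$ to $M$ on the outcomes possible in $M$. Dropping all other outcomes can only decrease the mean of $1-Y\ge0$ in $M'$. Hence

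$$
\mu_{M'}(\pi_t)\le\mathbb E_t\Big[1-(1-Y_t)\prod_j\lambda_j\Big]\le\mathbb E_t\Big[Y_t+\sum_j(1-\lambda_j)_+\Big].
$$

The second step is the inequality $1-\prod_i a_i\le\sum_i(1-a_i)$ for $a_i\in[0,1]$, applied to $1-Y_t$ and the numbers $\min\{1,\lambda_j\}$. By Lem. 1, given that the episode visits $r=(j,z)$, the mean of $(1-\lambda_j)_+$ is

$$
\sum_v\big(q_r(v)-q'_r(v)\big)_+=\tfrac12\|q_r-q'_r\|_1\le\min\{1,\varepsilon_t(r)\},
$$

because both distributions lie within $\varepsilon_t(r)$ of $\hat q_{t,r}$. ∎

Since $B_t$ involves only rows that are actually visited, its sum has a deterministic bound. Write $L=\ln(NT/\delta)$.

**Lemma 4.** *If $T\ge2\Delta^2$, then $\sum_{t\le T}B_t\le7\sqrt{\Delta WTL}$ on every trajectory.*

*Proof.* We have $2m_r\le2\Delta^2\le T$, so $\ell_t(r)\le2L$ for $t\le T$. Put $n_r=n_{T+1}(r)$. Successive visits to $r$ find its count equal to $0,1,\dots,n_r-1$, and $\sum_{i=0}^{n-1}\max\{i,1\}^{-1/2}\le2\sqrt n$. By Cauchy–Schwarz,

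$$
\sum_{t\le T}B_t\le\sqrt{48L}\sum_r\sqrt{d_rn_r}\le7\sqrt{L}\,\Big(\sum_r\frac{d_r}{w_r}\Big)^{1/2}\Big(\sum_r w_rn_r\Big)^{1/2}.
$$

The first sum on the right equals $\sum_j m_jd_j/w_j=W$. The second equals $\sum_{t\le T}\sum_{j\in J_{\mathcal S_t}}w_j$, which is at most $\Delta T$. ∎

**Theorem 1.** *In the setting of Sec. 1.1, let $\delta\in(0,1)$. With probability at least $1-\delta$, CAUSAL-UCB\* satisfies, simultaneously for all $T>1$,*

$$
R(T,M)\le9\sqrt{\Delta\,W\,T\ln(NT/\delta)}\le9\,\Delta\sqrt{|\mathbb S|\,T\ln(NT/\delta)} .
$$

*In particular, Eq. (1) holds.*

*Proof.* Let $\xi_t=Y_t+B_t\in[0,2\Delta]$. By Eq. (3), the bound

$$
\sum_{t\le T}(\mathbb E_t\xi_t-\xi_t)\le2\Delta\sqrt{TL} \tag{4}
$$

fails at a given $T$ with probability at most $e^{-2L}\le\delta/T^2$. Also $\sum_{T\ge2}T^{-2}+\sum_{t\ge1}(64t^3)^{-1}<1$. So, by Lem. 2, with probability at least $1-\delta$, Eq. (4) holds for every $T>1$ and $M\in\mathcal M_t$ for every $t$.

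On this event, the choice of $\pi_t$ and Lem. 3 give

$$
\mu^*_M\le\sup_{M'\in\mathcal M_t}\mu_{M'}(\pi_t)\le\mathbb E_t\xi_t .
$$

For $T\ge2\Delta^2$, Eq. (4) and Lem. 4 now yield

$$
R(T,M)\le\sum_{t\le T}(\mathbb E_t\xi_t-\xi_t)+\sum_{t\le T}B_t\le2\Delta\sqrt{TL}+7\sqrt{\Delta WTL}.
$$

For $1<T<2\Delta^2$, we have $R(T,M)\le T\le\Delta\sqrt{2T}\le2\Delta\sqrt{TL}$, since $L\ge\ln2$. In both cases Eq. (2) gives the claim. ∎

The first bound in Thm. 1 can be much smaller than the second. Suppose $\mathcal G$ has $n$ binary variables, in-degree at most $k$, and no bidirected edges. Each variable then has at most one table, so $\Delta\le W\le n2^{(k+1)/2}$, however many scopes there are.

### 2.2 Regret of CAUSAL-TS\*

Now let $M$ be drawn from a prior $\rho$. CAUSAL-TS\* draws $M_t$ from the posterior given $\mathcal H_t$ and plays an optimal policy for $M_t$. Its Bayesian regret is $R(T,\rho)=\mathbb E\,R(T,M)$. The posterior-matching argument of [6, 7] turns the same lemmas into the bound of [1, Thm. 3], with 10 in place of 26.

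**Theorem 2.** *In the setting of Sec. 1.1, CAUSAL-TS\* with exact posterior sampling satisfies, for every prior $\rho$ and every $T>1$,*

$$
R(T,\rho)\le10\sqrt{\Delta\,W\,T\ln(NT)}\le10\,\Delta\sqrt{|\mathbb S|\,T\ln(NT)} .
$$

*Proof.* As before, $R(T,\rho)\le T$ settles the case $T<2\Delta^2$. Otherwise define $\mathcal M_t$ and $B_t$ with $\delta=1/T$. Given $\mathcal H_t$, the models $M$ and $M_t$ have the same law. Therefore $\mathbb E\mu^*_M=\mathbb E\mu_{M_t}(\pi_t)$ and $P(M_t\notin\mathcal M_t)=P(M\notin\mathcal M_t)$.

Condition on $(M,M_t,\mathcal H_t)$. Apply Lem. 3 when both models lie in $\mathcal M_t$, and use $\mu_{M_t}(\pi_t)\le1$ otherwise. This gives

$$
\mathbb E[\mu^*_M-Y_t]\le\mathbb EB_t+2P(M\notin\mathcal M_t).
$$

By Lems. 2 and 4, $R(T,\rho)\le7\sqrt{2\Delta WT\ln(NT)}+1/16$. The claim follows since $7\sqrt2<9.9$ and $\Delta WT\ln(NT)\ge1$. ∎

## 3 Choice of the Topological Ordering

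In [1], Lem. 1 mentions a topological ordering of $\mathcal G$, while the proof of Lem. 4 uses one of $\mathcal G_{\mathcal S}$. Sec. 1.1 follows the latter. It includes every ordering of $\mathcal G$ in which contexts precede their actions. More generally, our argument applies to any ordering for which the two conclusions of Lem. 1 hold, and the analysis in [1] relies on those conclusions too.

An arbitrary ordering of $\mathcal G$ cannot be allowed. Take the diagram $X\to Y\leftrightarrow Z$ with the ordering $X\prec Y\prec Z$, and the single scope in which $X$ observes $Z$. Let $Z=U$ be a fair bit and let $Y=\mathbf 1\{X=U\}$. The regret is then the number of episodes with $X\ne Z$.

On almost every run with sublinear regret, the estimates of $q(Y{=}1\mid x)$ and $q(Z{=}x\mid x,Y{=}1)$ tend to one for both values of $x$, and their radii tend to zero. Yet every compatible SCM satisfies

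$$
\sum_x q(Y{=}1\mid x)\,q(Z{=}x\mid x,Y{=}1)\le\sum_xP(Z=x)=1 .
$$

So with this ordering, sublinear regret would force the confidence set to become empty, leaving no optimistic policy to select.

## 4 Related Work on Optimistic Regret Analysis

The confidence sets of [1], and the summation of $1/\sqrt n$ over visits in Lem. 4, follow the analysis of UCRL2 by Jaksch, Ortner and Auer [8]. Osband and Van Roy [9] extended that analysis to factored MDPs and obtained bounds that sum square roots of table sizes. Their proof combines a Bellman decomposition, a factor-by-factor comparison, an $\ell_1$ deviation inequality and a bound on sums of widths. Zhang and Bareinboim applied optimism to causal diagrams for treatment regimes in [10], and then to mixed scopes in [1], which is the work closest to ours.

The tools used here have their own history. Lem. 2 is the method of types [3] in martingale form. Likelihood-ratio martingales for adaptively sampled categorical data appear, for example, in [11]. Lem. 3 is a form of the simulation lemma of Kearns and Singh [12]. Related total variation bounds for sequentially generated distributions appear in [13, 14]. Lobel and Parr [15] prove a simulation lemma by tracking the overlap of two distributions, an idea akin to our truncation of $\lambda_j$ at one.

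The present proof differs from that of [1] in three ways.

First, it needs no hybrid models and no separate comparison of expected and actual visits. In [1], Eq. (32) sums radii over all parent configurations, whereas Eq. (36) retains only one. Justifying that passage requires keeping the visiting probabilities and then relating them to the observed counts. Lem. 3 produces the visited rows directly, so Eq. (4) handles rewards and visits together.

Second, it needs no $\ell_1$ deviation theorem and no reduction of adaptive samples to independent ones. Lem. 2 weights each row by its expected number of visits. The union bound is therefore valid even when one variable belongs to many components.

Third, the episodes are never split by scope. Omitting that step is also what replaces $|\mathbb S|\Delta$ by $W$ in the bound.

## References

[1] J. Zhang and E. Bareinboim. Online reinforcement learning for mixed policy scopes. *NeurIPS*, 2022. Statement and equation numbers follow Appendix A.1 of the supplement.

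[2] S. Lee and E. Bareinboim. Characterizing optimal mixed policies: Where to intervene and what to observe. *NeurIPS*, 2020.

[3] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed., Ch. 11. Wiley, 2006.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963; K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19, 1967.

[5] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

[6] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.* 39, 2014.

[7] I. Osband, D. Russo and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NIPS*, 2013.

[8] T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR* 11, 2010.

[9] I. Osband and B. Van Roy. Near-optimal reinforcement learning in factored MDPs. *NIPS*, 2014. arXiv:1403.3741.

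[10] J. Zhang and E. Bareinboim. Designing optimal dynamic treatment regimes: A causal reinforcement learning approach. *ICML*, 2020.

[11] A. Jonsson, E. Kaufmann, P. Ménard, O. D. Domingues, E. Leurent and M. Valko. Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*, 2020.

[12] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 2002.

[13] A. Abate, F. Redig and I. Tkachev. On the effect of perturbation of conditional probabilities in total variation. arXiv:1311.3066, 2013.

[14] M. Ding, C. Daskalakis and S. Feizi. GANs with conditional independence graphs: On subadditivity of probability divergences. arXiv:2003.00652, 2020.

[15] S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
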